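\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Risk}{\mathscr{R}}

\title[Limits of inference for partially observed branching processes]{Limits of moment-based and polynomial-time inference\\ for partially observed branching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how accurately a stationary age-structured branching process with Poisson offspring and immigration can be estimated from its total population size. We prove two lower bounds, for specially constructed life tables with $K$ adult groups, extreme rates, and a single unknown fertility. First, for every $K\ge144$ there are tables on which all moment estimators of order at most $K/144$, whatever their lags, test functions and weights, lose an arbitrarily large factor in asymptotic variance. Second, if learning with errors is hard, then for every integer $\gamma\ge1$ there is a sequence of random tables of polynomial size with the following property. At every sufficiently large polynomial sample size, no polynomial-time estimator improves on the leading term of the maximal risk of a simple moment estimator, although the minimax risk is smaller by a factor asymptotic to $K^\gamma$.
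\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a branching process with immigration whose population consists of {\it juveniles} and $K$ groups of {\it adults}. Only the total population sizes $Z_1,\ldots,Z_N$ are recorded. For $K=1$, Baldassarri, Mandjes and Wang \cite{BMW} estimate the parameters by the {\it method of moments} and establish asymptotic normality, and they describe how the method carries over to any $K$. They prefer moments because likelihood computations, the EM algorithm and particle filters appear to be expensive, and they close by asking for a comparison with likelihood-based and Bayesian procedures.

There are two natural ways to improve a moment estimator. One can use more moments, at more lags and with better weights. Alternatively, one can give up moments in favor of some other procedure of feasible cost. We show that, for the model with general $K$, neither route comes close to the best possible accuracy on all life tables. For the second route this is conditional on a standard complexity assumption.

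\medskip

Our results are the following. Given a large integer $g\ge K$, we construct life tables with one immigration stream, of rate $\lambda$, in which the only unknown is the fertility $\theta\in[g^7,g^7+1]$ of the oldest group. All other parameters are fractions whose numerators and denominators are bounded by a fixed power of $g$. Up to factors $1+O(1/g)$, and for $N\ge\lambda^{-2}$, the minimax mean squared error is $g^7/(\lambda N)$, whereas a ratio of two sample averages achieves $g^8/(\lambda N)$. We prove two lower bounds that match the second value.

Theorem~\ref{thm:mom} is unconditional. It states that, on suitable tables, the asymptotic variance $g^8/\lambda$ cannot be improved to leading order by any moment estimator whose test functions each involve at most $K/144$ of the counts. Since $g$ is arbitrary, the loss is unbounded for each fixed $K\ge144$.

Theorem~\ref{thm:comp} assumes that the {\it learning with errors} problem (LWE) of Regev \cite{Reg} is hard. It concerns random tables with $K\to\infty$, where $g$ is any fixed power of $K$ and $N\ge\lambda^{-2}$ is another. There, the maximal risk $g^8/(\lambda N)$ cannot be improved to leading order by {\it any} estimator that runs in polynomial time. On these tables the method of moments is therefore optimal among feasible methods, and yet it uses only a fraction $1/g$ of the information in the data. In the same setting the likelihood cannot be approximated in polynomial time, even for data generated by the model (Corollary~\ref{cor:lik}). The tables are artificial, and our results make no claim about the case $K=1$.

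The idea is to make the population encrypt one of its own hidden variables. An immigrant founds a number of cohorts, whose sizes are concealed by large broods of short-lived juveniles. Later broods reveal noisy linear combinations of these sizes, with coefficients that we choose through the fertilities. Cohorts that enter with coefficient $q$ erase everything except the residues modulo $q$. What remains is an encryption of the size of the last cohort, and the offspring of that cohort is the main noise in the count that is informative about $\theta$. This description is only approximate, and the errors would accumulate as $N$ grows. We avoid this by splitting the law of a family exactly into an ideal part and a small remainder, and by bounding the information in the remainder separately.

\medskip

Besides \cite{BMW}, work on partially observed branching processes includes the identifiability analysis of \cite{LDG} and the moment estimators of \cite{Xu}. The efficiency of methods based on low-dimensional marginals has been examined for Markov chains in \cite{HV}. In Gaussian latent variable models with weak signals, the generalized method of moments is almost efficient \cite{BBE}. We know of no earlier lower bound of either of our two kinds for the model of \cite{BMW}.

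Several ideas come from elsewhere. Decatur, Goldreich and Ron \cite{DGR} separated statistical from computational sample complexity by placing cryptographically hidden information in the examples of purpose-built learning problems. Hidden Markov models with unrestricted transitions can encode noisy parities \cite{MR}. Lattice problems have been reduced to learning Gaussian mixtures \cite{BRST} and to sparse regression \cite{GVV}, and LWE obstructs parameter estimation in certain quantum experiments \cite{QP}. Hiding a value from every small set of observations is the principle of secret sharing \cite{Sha}. Our splitting is a minorization argument as in \cite{Num}, implemented by rejection sampling as in \cite{Lyu}. The contribution here is to obtain such behavior from Poisson births and binomial survival alone, in a time-homogeneous model with one observed series, and with sharp leading constants.

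\medskip

The paper is structured as follows. Section~\ref{sec:mod} defines the model, the two classes of estimators and the life tables. Section~\ref{sec:low} contains the main results and their proofs. Section~\ref{sec:ext} treats estimating equations and likelihood evaluation, and Section~\ref{sec:disc} discusses limitations and open questions.

\section{Model and estimators}\label{sec:mod}

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\pi_M$ for the probability mass function of $\Poi(M)$.

\subsection{Model description, observation scheme}
We use the model of \cite[Section~4.2]{BMW}. At time $t$ there are $X_t\equiv Y^{(0)}_t$ juveniles and $Y_t^{(k)}$ adults in group $k\in\{1,\ldots,K\}$, with
\[
X_{t+1}=I_t^{(0)}+\sum_{k=1}^K\sum_{i=1}^{Y_t^{(k)}}G^{(k)}_{t,i},\qquad
Y^{(k)}_{t+1}=I_t^{(k)}+{\rm Bin}\big(Y_t^{(k-1)},p_k\big).
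\]
All immigration, reproduction and survival variables are independent. We take $p_k\in(0,1]$ and
\begin{equation}
I_t^{(k)}\sim\Poi(\lambda_k),\qquad G_{t,i}^{(k)}\sim\Poi(\nu_k),\tag{P}\label{P}
\end{equation}
with $\lambda_k,\nu_k\ge0$. The stability condition is
\begin{equation}
\varrho:=\sum_{k=1}^Kp_1\cdots p_k\,\nu_k<1.\tag{S}\label{S}
\end{equation}
An immigrant and its descendants form a {\it family}. Under \eqref{P} and \eqref{S}, the stationary process is the superposition of independent families whose arrival times form a Poisson process on $\Z$. We observe
\[Z_t:=X_t+Y_t^{(1)}+\cdots+Y_t^{(K)},\qquad t=1,\ldots,N,\]
in stationarity. The unknown parameter is $\theta:=\nu_K$, which ranges over an interval $\Theta$. The list of all other parameters is known, and is called the {\it life table}. It has {\it size} at most $M$ if its entries are fractions with numerators and denominators at most $M$. The maximal risk of an estimator is
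\[\Risk(\hat\theta_N):=\sup_{\theta\in\Theta}\E_\theta\big[(\hat\theta_N-\theta)^2\big],\]
and $\Risk_N$ is its infimum over all estimators.

\subsection{Two classes of estimators}
A {\it test function of order $r$} has the form $\psi(Z_{t+l_1},\ldots,Z_{t+l_r})$. The lags $l_i$ and the function $\psi$ are arbitrary, provided that the second moment is bounded on $\Theta$. Take finitely many such functions, each with its own lags. Let $\bs m(\theta)$ be the vector of their means, and let $\hat{\bs m}_N$ be the vector of their averages over the available $t$. A {\it moment estimator of order $r$} is $\Psi(\hat{\bs m}_N)$, where $\Psi$ is differentiable at each $\bs m(\theta)$ and $\Psi(\bs m(\theta))=\theta$. Its asymptotic variance is the one supplied by the delta-method,
\[\Sigma(\theta):=\liminf_{N\to\infty}N\,\Var_\theta\big[\nabla\Psi(\bs m(\theta))^\top\hat{\bs m}_N\big].\]
The estimator of \cite{BMW} uses test functions of order two.

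A {\it polynomial-time estimator} is a randomized algorithm that receives the life table, $\Theta$ and the data, and whose running time is polynomial in the length of this input. For these estimators we need a hardness assumption. Let $\chi$ be the law of a centered normal variable with variance $n$, rounded to the nearest integer and conditioned to lie in $[-n,n]$. Let $A\in\Z_q^{4n\times n}$, $\bs s\in\Z_q^n$ and $\bs z\in\Z_q^{4n}$ be uniform, and let $\bs e\sim\chi^{\otimes4n}$, all independent. The assumption is:
\begin{equation}
\parbox{0.82\linewidth}{For every polynomially bounded, polynomial-time computable sequence of primes $q\ge n^2$, the probabilities with which a randomized polynomial-time algorithm accepts $(A,\,A\bs s+\bs e\bmod q)$ and $(A,\bs z)$ differ by $n^{-\omega(1)}$.}\tag{LWE}\label{L}
\end{equation}
This is the usual decision version of LWE with polynomial modulus. It is supported by Regev's quantum reduction from worst-case lattice problems \cite[Theorem~1.1 and Section~4]{Reg}.

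\subsection{The life tables}\label{sec:tab}
Let $n\ge4$ and $g$ be integers, with $g$ larger than a suitable absolute constant. Put $m:=4n$ and $D:=m+n+1$. Let $q$ be the smallest prime with $q\ge g^{22}$, so that $q\le2g^{22}$. The construction has three steps: (a)~a matrix, (b)~a calendar that places its entries at different ages, (c)~the rates.

\medskip

(a) Take an $m\times n$ matrix $A$ and a column $\bs a$ of length $m$, both with entries in $\{0,\ldots,q-1\}$. Define the $m\times D$ matrix
\[B:=(\,q\,{\rm Id}_m\mid A\mid\bs a\,).\]
We call $(A\mid\bs a)$ {\it good} if the following two conditions hold.
\begin{itemize}
\item[(G1)] Every set of at most $n/2$ rows of $A$ is linearly independent modulo $q$.
\item[(G2)] For every nonzero $\bs z\in\Z_q^{n+1}$, some entry of $(A\mid\bs a)\bs z$ has distance more than $2\sqrt q$ from $q\Z$.
\end{itemize}

\begin{lemma}\label{lem:good}
Let $(A\mid\bs a)$ be uniform among all matrices, or among all Toeplitz matrices. Then it is good with probability at least $1-1/g$.
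\end{lemma}

\begin{proof}
In both ensembles, the product of the matrix with a fixed nonzero vector is uniform modulo $q$. For a Toeplitz matrix this holds because each successive entry of the product contains, with a nonzero coefficient, a diagonal that does not occur in the earlier entries. The same applies to $A^\top$. At most $2^mq^{n/2}$ vectors in $\Z_q^m$ have $n/2$ or fewer nonzero entries, so (G1) fails with probability at most $(16/\sqrt q)^n$. At most $5\sqrt q$ residues lie within $2\sqrt q$ of zero, so (G2) fails with probability at most $q^{n+1}(5/\sqrt q)^m=q\,(625/q)^n$. The sum of these bounds is below $1/g$.
\end{proof}

(b) A {\it calendar} consists of {\it birth times} $1\le b_1<\cdots<b_D$, {\it reading times} $t_1<\cdots<t_m$, an integer $J$, and numbers $\beta_1,\ldots,\beta_{J-1}\in\{0,\ldots,q\}$ such that
\begin{equation}\label{eq:cal}
1\le t_j-1-b_i<J,\qquad \beta_{t_j-1-b_i}=B_{ji}\qquad\text{for all }i,j.
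\end{equation}
We put $T:=b_D+J+1$ and $K:=J+T$. Note that $b_D<t_j<T$ for all $j$. We use two calendars, in which any $\beta_k$ not fixed by \eqref{eq:cal} is zero.

The {\it general calendar} has $b_i=i$, $t_j=jD+2$ and $J=mD+1$. The ages $t_j-1-b_i$ are all distinct, so it accommodates every matrix. It gives $K=40n^2+13n+4$.

The {\it short calendar} has $b_i=i$ for $i\le m$, $b_i=m+i$ for $i>m$, $t_j=b_D+1+j$ and $J=b_D+m$. The age $t_j-1-b_i$ equals $m+D+j-i>D$ if $i\le m$, and $D+j-i<D$ if $i>m$. This calendar therefore accommodates every Toeplitz matrix $(A\mid\bs a)$. It gives $K=35n+4$. Adding one to all $b_i$ and $t_j$ increases $K$ by one, so every larger $K$ is available as well.

From now on we assume $g\ge K$. In particular $J,T\le g$, $D\le g/6$ and $n\le g/35$.

\medskip

(c) Define the integers
\[
S:=(g^7q)^2,\qquad U:=(g^7S)^2,\qquad L:=qS^2,\qquad H:=(g^7LqU)^2,\qquad R:=H^3,
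\]
and put $\lambda:=R^{-12}$. We shall use that
\begin{equation}\label{eq:scales}
LqU=g^{14}L^2,\qquad L\ge g^8U.
\end{equation}
Let $(\mu_1,\ldots,\mu_D)$ consist of $m$ entries $U$, followed by $n$ entries $S$, followed by $g^4$.

Immigration takes place only into group $J+1$, at rate $\lambda_{J+1}:=\lambda$. The survival probabilities are
\[p_1:=\frac1{R+1},\qquad p_{J+1}:=\lambda,\qquad p_k:=1\ \text{ otherwise}.\]
The unknown fertility is $\nu_K=\theta\in\Theta:=[g^7,g^7+1]$. For $k<K$ we set $\nu_k:=(1+1/R)f_k$, where
\[
f_k:=L\beta_k\ \ (k<J),\qquad f_J:=g^2,\qquad
f_{J+t}:=\begin{cases}R\mu_i&\text{if }t=b_i,\\0&\text{if $t$ is a reading time},\\H&\text{for the other }1\le t<T.\end{cases}
\]
By Poisson thinning, an adult in group $k<K$ has $\Poi(f_k)$ children that die as juveniles, and independently $\Poi(f_k/R)$ children that mature. The table has size at most $g^C$. Lemma~\ref{lem:stray} below shows that \eqref{S} holds on $\Theta$.

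\section{Lower bounds}\label{sec:low}

We compare $Z$ with a {\it scrambled} process $Z^*$. The estimators in our two classes cannot tell the processes apart, but $Z^*$ carries about $g$ times less information.

\subsection{Main results}

\begin{theorem}[Moment estimators]\label{thm:mom}
For all integers $K\ge144$ and $g\ge\max\{K,C\}$ there is a life table with $K$ adult groups, size at most $g^C$ and total immigration rate $\lambda$, which satisfies \eqref{P} and \eqref{S} on $\Theta=[g^7,g^7+1]$ and has the following properties.
\begin{itemize}
\item[(i)] Every moment estimator of order at most $K/144$ satisfies, at every interior point of $\Theta$,
\[\Sigma(\theta)\ge\Big(1-\frac Cg\Big)\frac{g^8}{\lambda}.\]
\item[(ii)] Some moment estimator of order three has $\Sigma(\theta)\le(1+C/g)\,g^8/\lambda$ on $\Theta$.
\item[(iii)] For all $N\ge\lambda^{-2}$,
\begin{equation}\label{eq:minimax}
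\Big(1-\frac Cg\Big)\frac{g^7}{\lambda N}\le\Risk_N\le\Big(1+\frac Cg\Big)\frac{g^7}{\lambda N}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}[Polynomial-time estimators]\label{thm:comp}
Assume \eqref{L}. Fix an integer $\gamma\ge1$, and let $K=40n^2+13n+4$ and $g=K^\gamma$. Build the life table from a uniform matrix $(A\mid\bs a)$ and the general calendar. Let $N=K^\kappa$, where $\kappa$ is any fixed integer large enough that $N\ge\lambda^{-2}$. Then the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] For each polynomial-time estimator $\hat\theta_N$, with probability tending to one over the table,
\[\Risk(\hat\theta_N)\ge\Big(1-\frac Cg\Big)\frac{g^8}{\lambda N}.\]
\item[(ii)] Some moment estimator of order three, projected onto $\Theta$, runs in polynomial time and has maximal risk at most $(1+C/g)\,g^8/(\lambda N)$.
\item[(iii)] With probability tending to one over the table, \eqref{eq:minimax} holds.
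\end{itemize}
\end{theorem}

In this subsection we deduce both theorems from three lemmas, which are proved in the subsections that follow. The lemmas concern any table of Subsection~\ref{sec:tab} and any $N\ge\lambda^{-2}$.

\begin{lemma}[Two estimators]\label{lem:up}
There is a moment estimator of order three with $\Sigma(\theta)\le(1+C/g)\,g^8/\lambda$. Its projection onto $\Theta$ is computable in polynomial time and has maximal risk at most $(1+C/g)\,g^8/(\lambda N)$. Under {\rm(G2)}, there is an estimator with maximal risk at most $(1+C/g)\,g^7/(\lambda N)$.
\end{lemma}

\begin{lemma}[Scrambling]\label{lem:scr}
The stationary process $Z^*$ defined in Subsection~\ref{sec:scr} has the following properties.
\begin{itemize}
\item[(i)] Under {\rm(G1)}, for every $\theta$, the processes $Z$ and $Z^*$ have the same joint law at any set of at most $n/2$ times.
\item[(ii)] In the setting of Theorem~\ref{thm:comp}, take a polynomial-time estimator with values in $\Theta$, and a prior on $\Theta$ that can be sampled to within $2^{-n}$ in polynomial time. With probability tending to one over the table, the quadratic Bayes risks of the estimator for $Z$ and for $Z^*$ differ by at most $3N^{-2}$.
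\end{itemize}
\end{lemma}

Call a family of probability mass functions on a countable set a {\it regular experiment} if they are positive and continuously differentiable in $\theta$, and the Fisher information $\mathscr I(\theta)$ is finite and continuous.

\begin{lemma}[Information]\label{lem:inf}
The vectors $(Z_1,\ldots,Z_N)$ and $(Z^*_1,\ldots,Z^*_N)$ are statistics of regular experiments whose Fisher informations satisfy, respectively,
\[\mathscr I_N(\theta)\le(1+C/g)\,\lambda Ng^{-7},\qquad\mathscr I^*_N(\theta)\le(1+C/g)\,\lambda Ng^{-8}.\]
\end{lemma}

We use two standard facts about regular experiments. First, if a statistic $W$ has bounded second moment on $\Theta$, then in the interior of $\Theta$ its mean is continuously differentiable under the summation sign, and $(\partial_\theta\E_\theta W)^2\le\mathscr I(\theta)\,\Var_\theta[W]$. This is the {\it Cram\'er--Rao inequality}; see \cite[Section~I.7]{IH} and \cite[Lemma~7.6]{vdV}. Second, give $\theta-g^7$ the prior density $30x^2(1-x)^2$ on $[0,1]$, whose Fisher information is $40$. By the {\it van Trees inequality} \cite{GL}, the quadratic Bayes risk of every estimator is then at least
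\begin{equation}\label{eq:vT}
\Big(40+\sup_{\theta\in\Theta}\mathscr I(\theta)\Big)^{-1}.
\end{equation}
Since $\lambda N\ge1/\lambda\ge g^{10}$, the term $40$ is absorbed in the factors $1+C/g$ below.

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Let $r:=\lfloor K/144\rfloor$ and $n:=4r$, so that $35n+4\le K$. Take a good Toeplitz matrix, which exists by Lemma~\ref{lem:good}, and the short calendar shifted so as to give $K$ groups. Part (ii) and the upper bound in (iii) follow from Lemma~\ref{lem:up}. The lower bound in (iii) follows from Lemma~\ref{lem:inf} and \eqref{eq:vT}.

For (i), consider test functions of order at most $r$. The mean and covariance matrix of $\hat{\bs m}_N$ involve joint laws at no more than $2r=n/2$ times. By Lemma~\ref{lem:scr}(i), they are the same for $Z$ and $Z^*$, for every $\theta$. We apply the Cram\'er--Rao inequality to the experiment underlying $Z^*$. It shows that $\bs m$ is differentiable and that, for every fixed vector $\bs v$,
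\begin{equation}\label{eq:CR}
N\,\Var_\theta\big[\bs v^\top\hat{\bs m}_N\big]\ge\Big(1-\frac Cg\Big)\frac{g^8}\lambda\,\big(\bs v^\top\bs m'(\theta)\big)^2.
\end{equation}
Choose $\bs v=\nabla\Psi(\bs m(\theta))$. Differentiating $\Psi(\bs m(\theta))=\theta$ gives $\bs v^\top\bs m'(\theta)=1$, and (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
The matrix is good with probability tending to one, so (ii) and (iii) follow as before. For (i), we may project the estimator onto $\Theta$, as this does not increase its risk. By Lemma~\ref{lem:inf} and \eqref{eq:vT}, its Bayes risk for $Z^*$ is at least $(1-C/g)\,g^8/(\lambda N)$, for every table. By Lemma~\ref{lem:scr}(ii), with probability tending to one its Bayes risk for $Z$ is smaller by at most $3N^{-2}\le1/(\lambda N)$. The maximal risk is at least the Bayes risk.
\end{proof}

\subsection{Decomposition of a family}\label{sec:fam}
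Consider an immigrant that is first counted at time $0$, in group $J+1$. It is alive at times $0,\ldots,T-1$. Its brood at time $t\in\{1,\ldots,T\}$ has mean $\nu_{J+t}$. The {\it last brood}, at time $T$, has mean $\theta$. It consists of $G^-\sim\Poi(\vartheta)$ children that die as juveniles and $G^+\sim\Poi(p_1\theta)$ children that mature, where $\vartheta:=(1-p_1)\theta$.

The maturing members of the brood at time $b_i$ form {\it cohort} $i$. The cohort sizes $x_i\sim\Poi(\mu_i)$ are independent. We write
\[\bs x=(\bs u,\bs s,w)\in{\mathbb N}_0^m\times{\mathbb N}_0^n\times{\mathbb N}_0,\qquad|\bs x|:=x_1+\cdots+x_D.\]
The {\it core} of the family consists of the immigrant, its non-maturing children outside the last brood, the cohort members while in groups $0,\ldots,J$, and the non-maturing children that they produce in these groups. Let $F_t$ be its size at time $t$. Then $F_0=1$, and $F_t=0$ for $t>T$. Given $\bs x$, the counts $F_1,\ldots,F_T$ are independent, and
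\begin{equation}\label{eq:core}
F_t\sim\ell_t+\Poi(f_{J+t}+h_t)\quad(1\le t<T),\qquad F_T\sim\Poi(g^2w),
\end{equation}
where
\[\ell_t:=1+\sum_{i:\,0\le t-b_i\le J}x_i\le1+|\bs x|,\qquad h_t:=\sum_{i:\,1\le t-1-b_i\le J}f_{t-1-b_i}\,x_i\le Lq\,|\bs x|.\]
The formula for $F_T$ holds because at time $T-1$ the last cohort is in group $J$, while all other cohorts have left the core. At the reading times, \eqref{eq:cal} gives
\begin{equation}\label{eq:read}
f_{J+t_j}=0,\qquad h_{t_j}=L\,(B\bs x)_j=L\,(q\bs u+A\bs s+\bs aw)_j.
\end{equation}

Apart from the core and the $G^-$ juveniles, the family consists of {\it strays} and their subsequent descendants. A stray of the first kind is a maturing child of a core member that is not itself in a cohort; this includes the $G^+$ children of the last brood. A stray of the second kind is a cohort member that enters group $J+1$. Let $\Xi$ be the total number of individuals in the trees generated by the strays. Let $\tau-1$ be the last time at which the family is present.

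\begin{lemma}\label{lem:stray}
For all $\theta\in\Theta$ we have $\varrho\le1/2$, $\|\Xi\|_4\le g^{-5}$ and $\|\tau\|_4\le Cg$. The total number of individuals in a family has $L^4$ norm at most $R^2$.
\end{lemma}

\begin{proof}
We use two elementary bounds. First, $\|\Poi(M)\|_4\le C(M+M^{1/4})$. Second, by Minkowski's inequality, a sum of an independent random number of i.i.d.\ terms has $L^4$ norm at most the norm of the number times the norm of one term.

We have $\sum_{k\le J}\nu_k\le2gLq$ and $\sum_{k>J}\nu_k\le2gRU$. Hence the number of future children of an individual has $L^4$ norm at most
\[
\begin{array}{ll}
CgRU\le R^2/4&\text{if it starts in group }J+1,\\[2pt]
CgLq+\lambda^{1/4}R^2\le CgLq&\text{if it starts in group }1,\\[2pt]
Cp_1^{1/4}gLq\le1/2&\text{if it starts as a juvenile}.
\end{array}
\]
The last line gives $\varrho\le1/2$. It also shows that generation $j$ of the tree of a juvenile has norm at most $2^{-j}$, so that the whole tree has norm at most $2$. Trees started in groups $1$ and $J+1$ thus have norms at most $CgLq$ and $R^2$, respectively.

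Given $\bs x$, the number of strays of the first kind is Poisson with mean at most $(gH+gLq|\bs x|)/R$. This bound has $L^4$ norm at most $2g/H^2$. The number of strays of the second kind is Poisson with mean at most $\lambda gU$. Therefore
\[\|\Xi\|_4\le C(g/H^2)^{1/4}\,gLq+C(\lambda gU)^{1/4}R^2\le g^{-5}.\]
Finally, all strays appear by time $T$, and no individual is counted more than $K+1$ times. Thus $\tau\le T+1+(K+1)\,\Xi$.
\end{proof}

\subsection{Two estimators}
In this subsection we prove Lemma~\ref{lem:up}.

\medskip

(A) {\it Definition.} On the event $E_t:=\{Z_{t-1}=0,\,Z_t=1\}$, the population at time $t$ is a single new immigrant. Condition on $E_0$, and write
\[Z_T=G^-+G^++\xi.\]
No individual other than this immigrant can reach group $K$ before time $T$. Consequently, the law of $(Z_0,\ldots,Z_{T-1},\xi)$ does not depend on $\theta$, and this vector is independent of $G^-+G^+\sim\Poi(\theta)$. Consider the two known functions
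\[\varphi_1:=\E[\xi],\qquad\varphi_2(Z_0,\ldots,Z_{T-1}):=\E[\xi\,|\,Z_0,\ldots,Z_{T-1}].\]
With sums over $2\le t\le N-T$, put $\mathscr N:=\sum_t\ind_{E_t}$ and
\[\hat\theta_{i,N}:=\frac1{\mathscr N}\sum_t\ind_{E_t}\big(Z_{t+T}-\varphi_i(Z_t,\ldots,Z_{t+T-1})\big),\qquad i=1,2.\]
If $\mathscr N=0$ we use the value $g^7$. The estimator $\hat\theta_{1,N}$ is a moment estimator with the two test functions $\ind_{E_t}$ and $\ind_{E_t}Z_{t+T}$ of $(Z_{t-1},Z_t,Z_{t+T})$. The constant $\varphi_1$ is obtained from $T$ steps of the linear recursion for the group means, so $\hat\theta_{1,N}$ is computable in polynomial time.

\medskip

(B) {\it Variance of one term.} Still conditioning on $E_0$, we bound $\sigma_i^2:=\theta+\E[(\xi-\varphi_i)^2]$. By Lemma~\ref{lem:stray}, the total size of the families arriving at times $1,\ldots,T$ has $L^4$ norm at most $C(\lambda T)^{1/4}R^2\le1$. Hence $\|\xi-F_T\|_2\le2$, and $\|Z_t-F_t\|_2\le2$ for $0\le t<T$. Since $\Var[F_T]=g^6+g^8$, we obtain
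\[\sigma_1^2\le(1+C/g)\,g^8.\]

Now assume (G2). We have $\E[(B\bs x)_j]\le2qU$, so \eqref{eq:scales}, \eqref{eq:core} and \eqref{eq:read} give
\[\|Z_{t_j}-L(B\bs x)_j\|_2\le\sqrt{2LqU}+gU+2\le2g^7L.\]
By Chebyshev's inequality, outside an event of probability at most $4mg^{14}/q\le g^{-7}$, we have $|Z_{t_j}/L-(B\bs x)_j|\le\sqrt q$ for all $j$. By (G2), at most one $\bs z\in\Z_q^{n+1}$ has the property that, for every $j$, entry $j$ of $(A\mid\bs a)\bs z$ is within $\sqrt q$ of $Z_{t_j}/L$ modulo $q$. Let $\hat w$ be the last entry of this $\bs z$ if it exists and lies in $\{0,\ldots,2g^4\}$, and let $\hat w:=0$ otherwise. Outside the exceptional event, $\hat w=w$ whenever $w\le2g^4$. Using the exponential tail of $w\sim\Poi(g^4)$, we get
\[\E[(\hat w-w)^2]\le4g^8g^{-7}+\E\big[w^2\ind\{w>2g^4\}\big]\le Cg.\]
The conditional expectation is the best predictor, so
\[\|\xi-\varphi_2\|_2\le\|\xi-g^2\hat w\|_2\le2+\|F_T-g^2w\|_2+g^2\|w-\hat w\|_2\le Cg^3.\]
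It follows that $\sigma_2^2\le(1+C/g)\,g^7$.

\medskip

(C) {\it Number of terms.} We return to the stationary law. The event $E_t$ occurs when no family is present at time $t-1$ and exactly one arrives at time $t$. Its probability is $\eta:=\lambda\exp(-\lambda-\lambda\E[\tau])$. In particular, $\eta\ge(1-C/g)\lambda$ and $\E[\mathscr N]\ge(1-C/g)\lambda N$.

For $l\ge1$, the event $E_{t+l}$ requires one arrival at time $t+l$, and that no family arriving after time $t$ is present at time $t+l-1$. This requirement is independent of $E_t$ and has probability $\eta\exp(\lambda\E[(\tau-l+1)^+])$. Therefore
\[\sum_{l\ge1}\big({\mathbb C}{\rm ov}(\ind_{E_t},\ind_{E_{t+l}})\big)^+\le2\eta^2\lambda\,\E[\tau^2]\le\eta/2,\]
so that $\Var[\mathscr N]\le2\,\E[\mathscr N]$.

\medskip

(D) {\it Risk.} Let $\zeta_t:=\ind_{E_t}(Z_{t+T}-\varphi_i(Z_t,\ldots,Z_{t+T-1})-\theta)$. Given the history up to time $t$, it has mean zero and variance $\sigma_i^2\ind_{E_t}$. The events $E_t$ and $E_{t'}$ are disjoint for $t<t'\le t+T$, because the immigrant is alive until time $t+T-1$. The $\zeta_t$ are therefore orthogonal. This shows that $\hat\theta_{1,N}$ has $\Sigma(\theta)=\sigma_1^2/\eta$.

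After projection onto $\Theta$, the error of $\hat\theta_{i,N}$ is at most one, and at most $|\sum_t\zeta_t|/\mathscr N$ if $\mathscr N>0$. We split according to whether $\mathscr N\ge(1-1/g)\,\E[\mathscr N]$, and apply Chebyshev's inequality to the complement. The mean squared error is then at most
\[\frac{\sigma_i^2}{(1-1/g)^2\,\E[\mathscr N]}+\frac{2g^2}{\E[\mathscr N]}.\]
Together with (B) and (C), this proves Lemma~\ref{lem:up}.\hfill$\Box$

\subsection{The scrambled process}\label{sec:scr}
In this subsection we construct $Z^*$ and prove Lemma~\ref{lem:scr}. For $M\ge g^{12}$, let $\Pi_M$ be the law $\pi_M$ conditioned on $\{j:|j-M|\le g^2\sqrt M\}$.

\begin{lemma}\label{lem:mask}
If $k\in\Z$ and $h\in{\mathbb R}$ satisfy $|k|,|h|\le g^{-6}\sqrt M$, then for all $j$,
\[\pi_{M+h}(j-k)\ge(1-Cg^{-4})\,\Pi_M(j).\]
\end{lemma}

\begin{proof}
We may take $j$ in the support of $\Pi_M$. For $i$ and $M'$ within $2g^2\sqrt M$ of $M$, both
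\[\log\frac{\pi_M(i)}{\pi_M(i-1)}=\log\frac Mi\qquad\text{and}\qquad\frac{\partial}{\partial M'}\log\pi_{M'}(i)=\frac i{M'}-1\]
are at most $Cg^2/\sqrt M$ in absolute value. Hence $\pi_{M+h}(j-k)\ge\exp(-Cg^{-4})\,\pi_M(j)$. Chebyshev's inequality gives $\pi_M(j)\ge(1-g^{-4})\,\Pi_M(j)$.
\end{proof}

(A) {\it An ideal law for the core.} Attach to each family an independent auxiliary vector $\bs e\sim\chi^{\otimes m}$, and put $\omega:=(\bs x,\bs e,F_1,\ldots,F_T)$. Let $\mathsf P(\omega)$ be the probability that this vector takes the value $\omega$ and that there are no strays outside the last brood. By \eqref{eq:core},
\begin{equation}\label{eq:P}
\mathsf P(\omega)=\alpha(\bs x)\,\chi^{\otimes m}(\bs e)\,\pi_{g^2w}(F_T)\prod_{i=1}^D\pi_{\mu_i}(x_i)\prod_{t=1}^{T-1}\pi_{f_{J+t}+h_t}(F_t-\ell_t),
\end{equation}
where
\[\alpha(\bs x):=(1-\lambda)^{|\bs x|}\exp\Big(-\frac{(T-1-D-m)H+|\bs x|(f_1+\cdots+f_J)}R\Big).\]
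Define a probability law $\mathsf Q$ for $\omega$ as follows, using fresh randomness for each draw.
\begin{itemize}
\item[1.] Let each $s_i$ be the sum of a $\Pi_S$ variable and a uniform variable on $\{0,\ldots,q-1\}$. Draw $w$ from $\bar\pi$, the law $\pi_{g^4}$ conditioned on $\{0,\ldots,2g^4\}$. Draw $\bs e\sim\chi^{\otimes m}$.
\item[2.] Divide with remainder: $A\bs s+\bs aw+\bs e=q\bs v+\bs c$, with $\bs c\in\{0,\ldots,q-1\}^m$. Draw $u_j'\sim\Pi_U$ and put $u_j:=u_j'-v_j$.
\item[3.] Draw $F_{t_j}\sim\Pi_{L(c_j+qu_j')}$. Draw $F_t\sim\Pi_{f_{J+t}}$ for the other $1\le t<T$, and $F_T\sim\Poi(g^2w)$.
\end{itemize}
Under $\mathsf Q$, the vector $\bs s\bmod q$ is uniform. We call $A\bs s+\bs e\bmod q$ the {\it pad}. It is independent of $(w,F_T)$, and $\bs c$ equals the pad plus $\bs aw$ modulo $q$. Given $(\bs s,\bs e,w,F_T)$, the vector $(F_1,\ldots,F_{T-1})$ has a product law $\Gamma_{\bs c}$ that depends on $\bs c$ alone. Its factor at time $t_j$ depends only on $c_j$, and its other factors are fixed.

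\medskip

(B) {\it Minorization.} We claim that
\begin{equation}\label{eq:minor}
\mathsf P(\omega)\ge(1-g^{-2})\,\mathsf Q(\omega)\qquad\text{for every }\omega.
\end{equation}
The vectors $\bs v$, $\bs c$ and $\bs u'$ are functions of $\omega$, so $\mathsf Q(\omega)$ is a product with one factor for each coordinate of $\omega$. We compare these factors with those in \eqref{eq:P}. On the support of $\mathsf Q$ we have
\[s_i\le2S,\qquad|v_j|\le gS,\qquad U/2\le u_j,u_j'\le2U,\qquad1+|\bs x|\le gU.\]
The factors for $\bs e$ and $F_T$ agree. Moreover $\alpha(\bs x)\ge1-g^{-4}$, and $\pi_{g^4}\ge(1-g^{-4})\bar\pi$ by Chebyshev's inequality. Lemma~\ref{lem:mask} applies to each remaining factor:
\begin{itemize}
\item For $s_i$, take $M=S$ and average over the $q$ shifts. This is allowed since $q\le g^{-6}\sqrt S$.
\item For $u_j$, take $M=U$ and $k=v_j$, and note that $gS=g^{-6}\sqrt U$.
\item For $F_{t_j}$, take $M=L(c_j+qu_j')$. By \eqref{eq:read}, $h_{t_j}=M-Le_j$. By \eqref{eq:scales}, $g^{-6}\sqrt M\ge gL/2$, while $|Le_j|\le nL$ and $\ell_{t_j}\le gU\le L$.
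\item For any other $F_t$ with $t<T$, take $M=f_{J+t}\ge H$. Both $\ell_t$ and $h_t$ are at most $gLqU=g^{-6}\sqrt H$.
\end{itemize}
At most $D+T\le2g$ factors incur a loss. Hence $\mathsf P\ge(1-Cg^{-3})\mathsf Q$, which implies \eqref{eq:minor}.

\medskip

(C) {\it Definition of $Z^*$.} If a family has no strays outside the last brood, mark it {\it ideal} with probability $(1-g^{-2})\mathsf Q(\omega)/\mathsf P(\omega)$. No other family is marked. A family is then ideal with probability exactly $1-g^{-2}$, and in that case $\omega$ has law exactly $\mathsf Q$. The marking does not involve $\theta$. The last brood and its descendants are independent of $\omega$ and of the mark.

To {\it scramble} an ideal family, replace $(F_1,\ldots,F_{T-1})$ by an independent draw from $\Gamma_{\bs c}$, with $\bs c$ uniform on $\Z_q^m$. Everything else, including $F_T$, is kept, and unmarked families are unchanged. We define $Z^*$ as the sum of the resulting family counts.

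\medskip

(D) {\it Proof of Lemma~\ref{lem:scr}(i).} Fix at most $n/2$ times, and consider an ideal family. Its core counts at these times depend on $\bs c$ through at most $n/2$ entries. By (G1) and the uniformity of $\bs s\bmod q$, these entries are uniform and independent of $(w,F_T)$. Scrambling thus preserves the joint law of the family's counts at the chosen times. This holds for every arrival time, and the families are independent given their arrival times. The claim follows.

\medskip

(E) {\it Proof of Lemma~\ref{lem:scr}(ii).} Here $g$, $N$ and the size of the table are polynomial in $n$. We describe a simulator that receives $(A\mid\bs a)$ and a polynomially long list of vectors in $\Z_q^m$.

The simulator draws $\theta$ from the prior. It generates, individual by individual, all families arriving between times $-n(K+1)$ and $N$, and marks them as in (C). For each ideal family it takes the next vector $\bs z$ from the list and redraws $(F_1,\ldots,F_{T-1})$ from $\Gamma_{\bs z+\bs aw\bmod q}$. It runs the estimator on the total counts and returns the squared error, a number in $[0,1]$. If the list consists of independent pads, then by (A) the redrawing preserves the law of the counts. If it consists of independent uniform vectors, the redrawing is the scrambling.

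We check the accuracy and the running time. A family that is present $t$ steps after its arrival contains generation $\lfloor t/(K+1)\rfloor$, and generation $j$ has mean size at most $R^22^{1-j}$. The omitted early families therefore affect the data with probability at most $2^{-n}$. The expected number of individuals generated has a polynomial bound, uniformly in the matrix. We stop, and return zero, if the actual number exceeds $N^3$ times this bound. All probabilities used, including the marking probabilities, are explicit expressions that can be evaluated to exponentially small error in polynomial time. Rounding $\theta$ changes the law of each brood by at most $2^{-n}$ in total variation. The simulator thus runs in polynomial time. For large $n$, its mean output on the two kinds of list is within $N^{-2}$ of the Bayes risk for $Z$ and for $Z^*$, respectively.

Let $\Delta=\Delta(A,\bs a)$ be the first of these mean outputs minus the second. Given $A$ and a list of unknown kind, draw $\bs a$ and let $\Lambda$ be the output of the simulator. Let $\Lambda'$ and $\Lambda''$ be independent outputs for the same $(A\mid\bs a)$, on a freshly generated list of pads and a freshly generated uniform list. Accept with probability
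\[\tfrac12\big(1+\Lambda(\Lambda'-\Lambda'')\big).\]
The acceptance probabilities for the two kinds of list differ by $\E[\Delta^2]/2$.

On the other hand, this difference is $n^{-\omega(1)}$ under \eqref{L}. Indeed, insert a single challenge vector at a uniformly chosen position of the list, with fresh pads before it and fresh uniform vectors after it. By telescoping, the resulting test has the same difference divided by the length of the list. We conclude that
\[\PP(|\Delta|>N^{-2})\le N^4\,\E[\Delta^2]\to0,\]
which completes the proof of Lemma~\ref{lem:scr}.\hfill$\Box$

\subsection{Fisher information}
It remains to prove Lemma~\ref{lem:inf}.

\medskip

(A) {\it The last count.} In an ideal family, $V:=F_T+G^-$ has mass function
\[\mathsf p_\vartheta=\sum_{w=0}^{2\mu}\bar\pi(w)\,\phi_w,\qquad\phi_w:=\pi_{\vartheta+bw},\qquad b:=g^2,\quad\mu:=g^4.\]
We show that
\begin{equation}\label{eq:V}
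\|\partial_\vartheta\log\mathsf p_\vartheta(V)\|_2\le(1+C/g)\,g^{-4}.
\end{equation}
The reason is that adding $b$ to $\vartheta$ has the same effect as adding one to $w$. Let $d_w(y):=y/(\vartheta+bw)-1$ be the score of $\phi_w$, and define $\varepsilon_w$ by
\[\phi_{w+1}=\phi_w\,(1+b\,d_w+\varepsilon_w).\]
Put $z:=b^2/(\vartheta+bw)\le2g^{-3}$. Under $\phi_w$, the ratio $\phi_{w+1}/\phi_w$ has mean one and second moment ${\rm e}^z$. Its covariance with $b\,d_w$ and the variance of $b\,d_w$ both equal $z$. Hence $\varepsilon_w$ has second moment ${\rm e}^z-1-z\le z^2$.

In $\partial_\vartheta\mathsf p_\vartheta=\sum_w\bar\pi(w)\phi_wd_w$, substitute $\phi_wd_w=(\phi_{w+1}-\phi_w-\phi_w\varepsilon_w)/b$ for $w<2\mu$. Then sum by parts, using $\bar\pi(w-1)=\bar\pi(w)\,w/\mu$. The result is
\[
\partial_\vartheta\log\mathsf p_\vartheta(V)=\E\Big[\frac{w-\mu}{b\mu}-\frac{\varepsilon_w(V)}b\,\ind\{w<2\mu\}+\Big(\frac1b+d_w(V)\Big)\ind\{w=2\mu\}\;\Big|\;V\Big].
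\]
The three terms inside have $L^2$ norms at most $(1+g^{-4})g^{-4}$, $2g^{-5}$ and $2\sqrt{\bar\pi(2\mu)}$, respectively. Since $\bar\pi(2\mu)\le2({\rm e}/4)^\mu$, Jensen's inequality yields \eqref{eq:V}.

\medskip

(B) {\it One family.} After scrambling, we keep the following {\it record} of a family:
\begin{itemize}
\item its mark and the counts $F_1,\ldots,F_{T-1}$;
\item the sum $V$ if it is ideal, and the pair $(F_T,G^-)$ if it is not;
\item the number $G^+$, and the starting times and complete trees of all strays.
\end{itemize}
The record determines all counts of the family. Its possible values form a countable set that does not depend on $\theta$.

In a scrambled ideal family, $(F_1,\ldots,F_{T-1})$ is independent of the rest of the record. Thus $\theta$ enters the probability of a record only through the following factors. The first is $\mathsf p_\vartheta(V)$ for an ideal family and $\pi_\vartheta(G^-)$ otherwise. The others are $\pi_{p_1\theta}(G^+)$ and one factor $\pi_\theta(\cdot)$ for each member of a stray tree that reaches group $K$.

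Write the score of the record as $\varsigma=\varsigma_0+\varsigma_1$, where $\varsigma_0$ comes from the first factor. The score $\varsigma_1$ is $G^+/\theta-p_1$ plus a sum of terms of the form $(\text{brood size})/\theta-1$. Hence $|\varsigma_1|\le p_1+\Xi$, and $\|\varsigma_1\|_4\le2g^{-5}$ by Lemma~\ref{lem:stray}. A family is unmarked with probability $g^{-2}$, so \eqref{eq:V} gives
\[\E[\varsigma_0^2]\le(1+C/g)\,g^{-8}+g^{-2}/\theta.\]
Also $|\varsigma_0|\le1+(F_T+G^-)/\vartheta$. Altogether, uniformly on $\Theta$,
\begin{equation}\label{eq:score}
\E[\varsigma^2]\le(1+C/g)\,g^{-8},\qquad\|\varsigma\|_4\le C.
\end{equation}

\medskip

(C) {\it All families.} Observe the arrival time and the record of every family that arrives at a time $t$ with $1-\tau<t\le N$. Here $\tau$ is computed from the record; it still satisfies $\tau\le T+1+(K+1)\,\Xi$. These data determine $(Z_1^*,\ldots,Z_N^*)$. They form a Poisson process of finite total mass $\lambda(N-1+\E_\theta[\tau])$ on a countable set that does not depend on $\theta$.

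The variables $\varsigma^2$ and $\tau\varsigma^2$ are bounded in $L^{4/3}$, uniformly in $\theta$, so their means are continuous in $\theta$. In particular a single record is a regular experiment, and $\E_\theta[\tau]$ can be differentiated under the summation sign. The Poisson process is therefore regular as well. Its score is the centered sum of the scores of its points. By Campbell's formula and \eqref{eq:score},
\[\mathscr I_N^*(\theta)=\lambda\,\E\big[(N-1+\tau)\,\varsigma^2\big]\le\lambda N\,\E[\varsigma^2]+C\lambda g\le(1+C/g)\,\lambda Ng^{-8}.\]

For $Z$, omit the marking and the scrambling, and record $(F_T,G^-)$ for every family. Then $\|\varsigma\|_2\le\theta^{-1/2}+2g^{-5}$. The same argument gives $\mathscr I_N(\theta)\le(1+C/g)\,\lambda Ng^{-7}$.\hfill$\Box$

\section{Extensions}\label{sec:ext}

The comparison with $Z^*$ also applies to (i)~estimating equations and (ii)~algorithms for the likelihood itself.

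\subsection{Estimating equations}
Suppose an estimator is defined by $W_N(\theta)=0$, where, for each $\theta$, the statistic $W_N(\theta)$ is a finite sum of averages of test functions of order at most $K/144$, with $\E_\theta[W_N(\theta)]=0$. Composite likelihoods built from marginal or conditional laws that involve at most $K/144$ counts lead to equations of this type. The usual sandwich variance of such an equation is the limit of
\[
\frac{N\,\Var_\theta[W_N(\theta)]}{\big(\partial_{\theta'}\E_{\theta'}[W_N(\theta)]\,\big|_{\theta'=\theta}\big)^2}.
\]
On the tables of Theorem~\ref{thm:mom}, inequality \eqref{eq:CR} bounds this ratio from below by $(1-C/g)\,g^8/\lambda$ at every interior point of $\Theta$.

\subsection{Evaluating the likelihood}
The next statement concerns typical data, and it allows randomized algorithms. It therefore covers every particle filter that runs in polynomial time, whatever its proposal and resampling steps.

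\begin{corollary}\label{cor:lik}
Under the assumptions of Theorem~\ref{thm:comp}, put $\theta_0:=g^7$ and $\theta_1:=g^7+h$, where $h$ is the largest integer power of $2$ with $\lambda Nh^2\le g^{15/2}$. Consider a randomized polynomial-time algorithm that estimates the likelihood from the table, a parameter value and the data. With probability tending to one over the table, there are $i,j\in\{0,1\}$ with the following property. For data generated at $\theta_i$, with probability at least $1/5$ the output at $\theta_j$ is not within a factor $g^{1/5}$ of the likelihood of $\theta_j$.
\end{corollary}

\begin{proof}
Let $P_0$ and $P_1$ be the mass functions of the data at $\theta_0$ and $\theta_1$. The sum of the two error probabilities of any test is at least $\sum\min\{P_0,P_1\}$. Apply this to the test that compares $\hat\theta_{2,N}$ with $\theta_0+h/2$. For a good matrix, Lemma~\ref{lem:up} and Chebyshev's inequality give
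\[\sum\min\{P_0,P_1\}\le\frac{Cg^7}{\lambda Nh^2}\le Cg^{-1/2}.\]

Now consider the polynomial-time estimator that selects the $\theta_j$ with the larger estimated likelihood, and give $\theta_0$ and $\theta_1$ equal prior weight. Suppose that the matrix is good and that no pair $(i,j)$ has the stated property. If both outputs are accurate and the estimator errs under $\theta_i$, then $P_i\le g^{2/5}\min\{P_0,P_1\}$ at the data. Its error probability is thus at most $2/5+Cg^{-1/10}$.

For $Z^*$, the two laws have total variation distance at most $\frac h2\sup_\theta\mathscr I_N^*(\theta)^{1/2}\le Cg^{-1/4}$. The error probability there is at least $1/2-Cg^{-1/4}$. The quadratic Bayes risk is $h^2$ times the error probability, and $N^{-2}/h^2\to0$. By Lemma~\ref{lem:scr}(ii), the tables for which both bounds hold have probability tending to zero.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:disc}

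Our results give a worst-case answer to the comparison proposed in \cite{BMW}. With sufficiently many age groups, the method of moments can be arbitrarily inefficient, even when each test function involves a number of counts proportional to the life span. Under \eqref{L}, no polynomial-time procedure comes within a fixed power of $K$ of the minimax risk on all tables of polynomial size. The estimator $\hat\theta_{2,N}$, which is minimax to leading order on our tables, differs from the moment estimator $\hat\theta_{1,N}$ only in that it replaces a mean by the exact one-step prediction. The computational difficulty thus lies in filtering the hidden age structure.

The examples have clear limitations. Their polynomial exponents are very large, and we have not tried to reduce them. Fertility varies abruptly with age, most survival probabilities equal one, immigrants arrive as adults, and the population is empty most of the time. The upper bounds use that all parameters except $\theta$ are known. It would be interesting to know whether the gaps persist with bounded fertilities or with juvenile immigration only, and which shape conditions on a life table guarantee that an efficient estimator can be computed in polynomial time.

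\end{document}
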